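# The Worst-Case Complexity of Independent Natural Policy Gradient in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rates for independent natural policy gradient (NPG) in Markov potential games contain constants that depend on the trajectory of the algorithm. We prove a guarantee that depends only on the size of the game. With $n$ agents, $d$ policy parameters, horizon $H$ and step size $\eta$, NPG reaches an $\epsilon$-Nash equilibrium within $\eta^{-1}(2H/\epsilon)^{N}$ iterations, where $N=(2n)^{O(d)}$. For two agents, the optimal exponent is shown to be $2^{\Theta(d)}$. We then prove that deciding which equilibrium NPG selects is EXPTIME-hard, already for explicitly given identical-interest games with twelve agents. Hence, without any complexity assumption, no polynomial-time algorithm predicts the limit of NPG.

## 1 Introduction

Markov potential games (MPGs) are a standard model of multi-agent reinforcement learning with aligned incentives. Independent NPG is a basic algorithm for them: each agent reweights its actions by their exponentiated advantages. In a static game it is the multiplicative weights update.

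For a single agent, NPG is $\epsilon$-optimal after $O(H^2/\epsilon)$ iterations in every environment [1]. Sun, Liu, Zhou, Kumar and Shahrampour [23] recovered the order $1/\epsilon$ for MPGs, improving the $1/\epsilon^2$ bound of [24]. Their bound involves the least probability $c$ ever placed on best actions, a limiting suboptimality gap $\delta^*$, and an unquantified waiting time. These are properties of the trajectory, so the bound does not say how long to run the algorithm on an unknown game.

Anagnostides, Panageas, Patris and Sandholm [4] showed that the required time can be exponential in the number of actions. Their upper bound applies to a modified, lazy and alternating dynamics. This leaves two questions about NPG itself. What is its worst-case iteration complexity? And if it is slow, can its outcome be found by a faster method?

**Table 1.** Iterations needed to reach an $\epsilon$-Nash equilibrium. Here $M$ is the distribution mismatch coefficient and $m$ is the number of actions per agent.

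| Setting | Bound | Trajectory constants |
|---|---|---|
| NPG, MPGs [24] | $O(nMH^3/(c\epsilon^2))$ | $c$ |
| NPG, MPGs [23] | $O(\sqrt nMH^2/(c\delta^*\epsilon))$ | $c$, $\delta^*$, waiting time |
| Lazy alternating updates, static games [4] | $\exp(O_\epsilon(1/\epsilon^2))$ | none |
| NPG, two agents, $\epsilon=1/\mathrm{poly}(m)$ [4] | at least $2^{\Omega(m\log m)}$ | none |
| **(Ours)** NPG, all MPGs | $\eta^{-1}(2H/\epsilon)^{(2n)^{O(d)}}$ | none |
| **(Ours)** NPG, two agents, $\epsilon\le2^{-m}$ | $\eta^{-1}(1/\epsilon)^{2^{\Theta(m)}}$ | none |

**Contributions.** Section 3.1 gives a game-independent bound that is polynomial in $1/\epsilon$ (Theorem 3.3). It needs no suboptimality gap, no exploration assumption and no isolated stationary points. It also covers the whole trajectory: the inaccurate iterates lie in boundedly many windows, each of length $O(\log(1/\epsilon))$ in logarithmic time. Section 3.2 shows that the exponent has the right order for two agents (Theorem 3.5). Section 3.3 proves that predicting the limit is EXPTIME-hard (Theorem 3.6).

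### 1.1 Related Literature

**Markov Potential Games.** Projected gradient methods have polynomial rates that depend on $M$ [12, 18]. For NPG, asymptotic convergence under isolated stationary points is proved in [14, 24], following work on static games [16]. We use two lemmas of [23], stated in Section 2.1.

**Gradient Trajectories.** Our upper bound uses the *talweg*, the curve of least gradient across level sets. Bounding the length of a trajectory by that of the talweg is due to Kurdyka and D'Acunto [10, 17]; see also [8]. The square-root coordinates are classical [2]. The new ingredient is a bound on the number of time scales on which a trajectory can move (Lemma 3.2).

**Lower Bounds and Hardness.** That accumulated regret makes successive phases longer is the mechanism of [4, 20]. In [4] it is combined with long induced paths to get a doubly exponential bound for many-player fictitious play. Long ascents from local constraints appear in [15], and letting two players carry many is a standard device [11]. Learning in general matrix games is Turing complete [5]. Computing the output is PSPACE-complete for the Lemke–Howson algorithm [19] and for Dantzig's simplex rule [13], and PSPACE-hard for online gradient descent [9]. We know of no earlier EXPTIME-hardness result for learning in potential games. Our encoding of stacks is from [22].

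## 2 Problem Formulation

A stochastic game has $n$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$, a transition kernel, rewards $r_i$, a discount $\gamma\in[0,1)$ and an initial distribution $\rho$. Put
$$H=\frac1{1-\gamma},\qquad d=|\mathcal S|\sum_i|\mathcal A_i| .$$
For a product policy $\pi$, let $V_i^\pi$ and $Q_i^\pi$ be the value functions of agent $i$. Its marginalized advantage is
$$\bar A_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}Q_i^\pi(s,a_i,a_{-i})-V_i^\pi(s).$$

**Definition 2.1.** The game is an MPG if there is a stage reward $\phi$, with values in $[0,1]$, whose value function $\Phi^\pi$ satisfies
$$V_i^{\pi_i',\pi_{-i}}(s)-V_i^{\pi}(s)=\Phi^{\pi_i',\pi_{-i}}(s)-\Phi^{\pi}(s)\qquad\text{for all }i,s,\pi,\pi_i'.$$

This is the definition in [23], rescaled so that $\phi_{\max}=1$. Independent NPG starts from uniform policies and uses exact advantages $\bar A_i^k=\bar A_i^{\pi^k}$:
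$$\pi_i^{k+1}(a|s)\propto\pi_i^k(a|s)\exp\big(\eta H\bar A_i^k(s,a)\big),\qquad 0<\eta\le\frac1{2\sqrt nH^2}.\tag{1}$$
A *static* game has one state and $\gamma=0$. It is *identical-interest* if $r_i=\phi$ for all $i$.

### 2.1 Optimality Conditions

Let $\text{NE-gap}(\pi)=\max_{i,\pi_i'}[V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)]$. It is at most $H$. By the performance difference lemma,
$$\text{NE-gap}(\pi)\le H\max_{i,s,a}\bar A_i^\pi(s,a).\tag{2}$$
We call iteration $k$ *$\epsilon$-good* if both $\text{NE-gap}(\pi^k)$ and the running average $\frac1k\sum_{j<k}\text{NE-gap}(\pi^j)$ are at most $\epsilon$.

We use two facts from [23, Lemmas 3.4 and 3.5]. Their proofs need no exploration assumption. First, $\bar A_i^\pi$ is unchanged when $r_i$ is replaced by $\phi$. Second, for every initial distribution $\mu$, with discounted visitation distribution $d_\mu^\pi$,
$$\Phi^{\pi^{k+1}}(\mu)-\Phi^{\pi^k}(\mu)\ge(H-\sqrt n\,\eta H^3)\sum_sd_\mu^{\pi^{k+1}}(s)\sum_i\langle\pi_i^{k+1}(\cdot|s),\bar A_i^k(s,\cdot)\rangle .$$
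Every inner product here is nonnegative. Taking $\mu$ to be the point mass at $s$, for which $d_\mu^\pi(s)\ge1/H$, gives
$$\Phi^{\pi^{k+1}}(s)-\Phi^{\pi^k}(s)\ge\tfrac12\sum_i\langle\pi_i^{k+1}(\cdot|s),\bar A_i^k(s,\cdot)\rangle .\tag{3}$$

## 3 Main Results

### 3.1 General Markov Potential Games

Let $\mathcal X\subset\mathbb R^d$ be the product of unit spheres, one for each agent and state. A point $x\in\mathcal X$ represents the policy $\pi=x^2$, squared coordinatewise. Define
$$F(x)=\sum_s\Phi^\pi(s),\qquad g(x)^2=\sum_{i,s,a}\pi_i(a|s)\bar A_i^\pi(s,a)^2,\qquad \ell(v)=\min_{F(x)=v}g(x),$$
with $g\ge0$. Write $x^k=\sqrt{\pi^k}$, $F_k=F(x^k)$, $g_k=g(x^k)$, $\beta=\eta H$ and $\Lambda=8dH^2$. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *The following hold for the update (1).*

(a) $F_{k+1}-F_k\ge\beta g_k^2/4$ *and* $\|x^{k+1}-x^k\|\le\beta g_k$.

(b) $\|x^{k+1}-x^k\|\le4\Lambda\int_{F_k}^{F_{k+1}}dv/\ell(v)$.

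(c) $\sum_{j<k}\bar A_i^j(s,a)\le\Lambda/\eta$ *for all* $k,i,s,a$.

(d) *Each $\bar A_i(s,a)$ is $\Lambda$-Lipschitz on $\mathcal X$. Along any $C^1$ curve in $\mathcal X$, $|\frac d{dt}F(x)|\le\Lambda g(x)\|\dot x\|$.*

By (c), a policy that barely moves for a long time is nearly an equilibrium. We must therefore limit the number of time scales on which the policy moves.

**Lemma 3.2.** *There is $N_0=(2n)^{O(d)}$, depending only on $n$ and $d$, such that $\int_{F(\mathcal X)}dv/\ell(v)\le\Lambda N_0$. Moreover, for every $\varsigma\in(0,1]$, the range $F(\mathcal X)$ splits into at most $N_0$ intervals $J$, possibly single points, each of which is either*

- *short: $\int_Jdv/\ell(v)\le\Lambda N_0\varsigma$, or*
- *flat: $0<\sup_J\ell\le(3/\varsigma)^{N_0}\inf_J\ell$.*

The number of intervals does not depend on $\varsigma$. This is what makes the next bound polynomial in $1/\epsilon$.

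**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Consider any MPG and any $\epsilon\in(0,1]$, and put*
$$N=(2n)^{Cd},\qquad\lambda=(2H/\epsilon)^N .$$
*The iterations $k\ge1/\eta$ of (1) that are not $\epsilon$-good are covered by at most $N$ windows of the form $[t,\lambda t]$. Moreover, some iteration $k\le\lambda/\eta$ is $\epsilon$-good.*

*Proof.* Put $\varrho=\epsilon/(4H\Lambda)$ and $W=1+8H\Lambda/\epsilon$. Call a range of iterations $[k_0,k_1]$ *quiet* if $k_0\ge1/\eta$ and the path $x^{k_0},\dots,x^{k_1}$ has length at most $\varrho$.

Take $k\ge Wk_0$ in a quiet range, and let $\alpha$ be the largest advantage at iteration $k$. By Lemma 3.1(d), the same action has advantage at least $\alpha-\Lambda\varrho$ throughout the range. Earlier, its advantage was at least $-H$. So Lemma 3.1(c) gives
$$\alpha\le\Lambda\varrho+\frac{\Lambda/\eta+Hk_0}{k-k_0}\le\Lambda\varrho+\frac{2\Lambda}{W-1}=\frac{\epsilon}{2H}.$$
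By (2), $\text{NE-gap}(\pi^k)\le\epsilon/2$. If $k\ge W^2k_0$, the iterations before $Wk_0$ add at most $2H/W\le\epsilon/2$ to the running average. Hence a quiet range is $\epsilon$-good outside $[k_0,W^2k_0]$.

Apply Lemma 3.2 with $\varsigma=\varrho/(4\Lambda^2N_0)$, and put $\Gamma=(3/\varsigma)^{N_0}$. Since $F_k$ is nondecreasing, the iterations $k\ge1/\eta$ with $F_k\in J$ form a range $[k_0,k_1]$, possibly empty or infinite. If $J$ is short, this range is quiet by Lemma 3.1(b), so one window suffices.

Otherwise $J$ is flat and $|J|>0$. By Lemma 3.1(a) and Cauchy–Schwarz, the first $j$ steps of the range have total length at most $\sqrt{4\beta j|J|}$. So the range is quiet up to $k_0+r$, where $r=\varrho^2/(4\beta|J|)$.

Let $\ell_-=\inf_J\ell$. The bound on $\int dv/\ell$ gives $|J|\le\Gamma\ell_-\Lambda N_0$. Each step inside the range raises $F$ by at least $\beta\ell_-^2/4$. Therefore
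$$k_1-k_0\le\frac{4|J|}{\beta\ell_-^2}\le\frac{4\Gamma^2\Lambda^2N_0^2}{\beta|J|}=\lambda_1r,\qquad\lambda_1=(4\Gamma\Lambda N_0/\varrho)^2 .$$
The rest of the range thus lies in $[k_0+r,\lambda_1(k_0+r)]$, and two windows suffice.

In total there are at most $2N_0$ windows, each of ratio at most $\lambda_2=\lceil\max(W^2,\lambda_1)\rceil\le(2H/\epsilon)^{(2n)^{O(d)}}$. Each window contains at most one of the integers $\lceil1/\eta\rceil(2\lambda_2)^j$, $0\le j\le2N_0$. So one of these integers is $\epsilon$-good. Both claims follow for a large enough $C$. ∎

**Corollary 3.4.** *In every MPG, the iterates (1) converge to a Nash equilibrium $\pi^\infty$, and*
$$\sum_{k\ge1/\eta}\frac{\text{NE-gap}(\pi^k)}{k}\le(2n)^{O(d)}H\log(2H).$$

*Proof.* The path has finite length by Lemmas 3.1(b) and 3.2, so it converges. By Lemma 3.1(c), no advantage is positive at the limit, and (2) shows that it is an equilibrium.

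For $\epsilon\le1$, Theorem 3.3 bounds the sum of $1/k$ over iterations $k\ge1/\eta$ with gap above $\epsilon$ by $N(1+\log\lambda)$. Integrate over $\epsilon\in(0,H]$, using the bound at $\epsilon=1$ for larger $\epsilon$. ∎

### 3.2 Potential Games: The Optimal Exponent

Consider static two-agent potential games with at most $m$ actions per agent. Let $T_\eta(m,\epsilon)$ be the worst case, over these games, of the first $k$ with $\text{NE-gap}(\pi^k)\le\epsilon$.

**Theorem 3.5.** *There are absolute constants $c_0,C_0>0$ such that, for all large $m$, all $\eta$ allowed in (1) and all $0<\epsilon\le2^{-m}$,*
$$\eta^{-1}(1/\epsilon)^{2^{c_0m}}\le T_\eta(m,\epsilon)\le\eta^{-1}(1/\epsilon)^{2^{C_0m}}.$$
*The lower bound is attained by a symmetric identical-interest game that does not depend on $\eta$.*

The upper bound is Theorem 3.3. The lower bound, proved in Appendix B, comes from a *clock*. This is a train of $h=\Theta(m)$ gears, each turning twice as fast as the previous one, with one improving move at a time. NPG makes all $2^{\Theta(h)}$ moves, and each move multiplies the elapsed time by a power of $1/\epsilon$.

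**Discussion on Convergence Rate.** For a fixed game, [23] gives the exponent $1$ under its assumptions. Theorem 3.5 shows that this exponent cannot be made uniform over games of a given size. The lower bound does not subsume that of [4], which holds at coarser accuracy.

### 3.3 The Selection of the Equilibrium

An identical-interest game given by its reward table is easy to solve, since a largest entry is an optimal equilibrium. Finding the equilibrium that NPG selects is provably hard.

**Theorem 3.6.** *The following promise problem is EXPTIME-hard under polynomial-time many-one reductions, for every $\eta$ allowed in (1).*

*The input is the full rational reward table of a static identical-interest game with twelve agents, together with an agent $i$ and a set $\mathcal B\subset\mathcal A_i$. The task is to decide whether $\pi_i^\infty(\mathcal B)\ge0.99$ or $\pi_i^\infty(\mathcal B)\le0.01$.*

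By the time hierarchy theorem, there is then a constant $c_1>0$ such that no deterministic algorithm solves all instances of length $\mathsf L$ in time $2^{\mathsf L^{c_1}}$.

The proof is in Appendix C. Best-response dynamics remember only an action profile, so they can be simulated in polynomial space. NPG also remembers log-odds, which grow doubly exponentially large under the clock and can hold exponentially many digits. We store a Turing machine tape in these digits.

The obstacle is that influence in a potential game is symmetric. We overcome it by writing only to actions that are currently played with negligible probability, since such actions exert almost no influence in return.

## 4 Conclusion and Discussion

Independent NPG has a worst-case iteration complexity that is polynomial in $1/\epsilon$ for MPGs of any fixed size. For two agents the exponent is exponential in the size. Predicting the outcome of NPG takes superpolynomial time by any deterministic method.

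Several questions remain. For many agents, our bounds leave a factor $\log n$ in the logarithm of the exponent. The lower bound uses one state and $\epsilon\le2^{-m}$. The games in Theorem 3.6 rely on exact ties between rewards, and we do not know whether two agents suffice there, or whether the problem lies in EXPTIME. All results assume exact advantages.

## A Proofs for Markov Potential Games in Section 3.1

By Section 2.1, we may assume $r_i=\phi$ for all $i$.

**Proof of Lemma 3.1.** *(d)* For two points of $\mathcal X$, let
$$\Delta=\max_s\sum_i\|\pi_i(\cdot|s)-\pi_i'(\cdot|s)\|_1\le2\sqrt n\|x-x'\|.$$
Their value functions differ by at most $H^2\Delta$. So their advantages differ by at most $(2H^2+H)\Delta\le6\sqrt nH^2\|x-x'\|$. Since $g$ is the norm of the coordinatewise product of $x$ and $\bar A$, it is Lipschitz with constant $H+6n\sqrt{|\mathcal S|}H^2\le7dH^2$.

By the policy gradient theorem,
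$$\tfrac d{dt}F=\sum_s\nu(s)\sum_{i,a}\dot\pi_i(a|s)\bar A_i(s,a),\qquad 0\le\nu(s)\le|\mathcal S|H.$$
Now use $\dot\pi=2x\dot x$ and Cauchy–Schwarz.

*(a)* Interpolate the update by $\pi_\alpha\propto\pi^k\exp(\alpha\bar A^k)$ for $0\le\alpha\le\beta$. Fix $i,s$, and let $\mathrm{Var}_\alpha$ be the variance of $\bar A_i^k(s,\cdot)$ under $\pi_\alpha$. This vector has oscillation at most $H$, and $\beta H\le1/2$. So $\pi_\alpha$ is within a factor $e^{1/2}$ of $\pi^k$, and $\mathrm{Var}_\alpha$ is within that factor of $\mathrm{Var}_0$. Also,
$$\tfrac d{d\alpha}\langle\pi_\alpha,\bar A^k\rangle=\mathrm{Var}_\alpha,\qquad\big\|\tfrac d{d\alpha}\sqrt{\pi_\alpha}\big\|^2=\tfrac14\mathrm{Var}_\alpha .$$
The sum of $\mathrm{Var}_0$ over $i,s$ is $g_k^2$. The first identity and (3) give the bound on $F_{k+1}-F_k$. The second shows that the interpolating curve has length at most $\beta g_k$.

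*(b)* If $g_k=0$, nothing moves. Otherwise, $g\le(1+7\beta dH^2)g_k\le\Lambda g_k$ on the interpolating curve. By the intermediate value theorem, $\ell\le\Lambda g_k$ on $[F_k,F_{k+1}]$. Combine this with $\beta g_k\le4(F_{k+1}-F_k)/g_k$.

*(c)* This is the usual telescoping argument; compare [1, 3]. Let $Z_j$ be the normalizer in (1) at $(i,s)$. Nonnegativity of $\mathrm{KL}(\pi_i^{j+1}\|\pi_i^j)$ and (3) give
$$\log Z_j\le\beta\langle\pi_i^{j+1},\bar A_i^j\rangle\le2\beta\big(\Phi^{\pi^{j+1}}(s)-\Phi^{\pi^j}(s)\big).$$
Summing $\beta\bar A_i^j(s,a)=\log(\pi_i^{j+1}(a|s)/\pi_i^j(a|s))+\log Z_j$ over $j<k$ yields
$$\beta\sum_{j<k}\bar A_i^j(s,a)\le\log|\mathcal A_i|+2\beta H\le\Lambda.\qquad∎$$

We use quantifier elimination in the following form ([6, Theorem 14.16]; see also [21]). Consider a prenex formula with a bounded number of free variables and a bounded number of quantifier blocks, of sizes $k_1,\dots,k_\omega$. Suppose it involves at most $D\ge2$ real polynomials of degree at most $D$. Then it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $D^{O(k_1\cdots k_\omega)}$. These bounds do not depend on the coefficients. Other standard facts on semialgebraic sets are in [7].

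**Proof of Lemma 3.2.** Call a subset of $\mathbb R^l$, $l\le4$, *simple* if it is described by sign conditions on $(2n)^{O(d)}$ polynomials of degree $(2n)^{O(d)}$. A set defined from simple sets by a first-order formula of bounded length is again simple. A simple subset of $\mathbb R$ has $(2n)^{O(d)}$ components.

*Step 1: a talweg.* Let $\mathcal T_v=\{x\in\mathcal X:F(x)=v,\ g(x)=\ell(v)\}$, which is compact. For almost every $u\in\mathbb R^d$, the function $\langle u,\cdot\rangle$ has a unique maximizer on $\mathcal T_v$, because the support function of $\mathcal T_v$ is differentiable almost everywhere.

By Fubini's theorem, we can fix $u$ so that the maximizer is unique for almost every $v$. The exceptional set of $v$ is semialgebraic, hence finite. Let $\xi_j(v)$ be the largest $j$-th coordinate of a maximizer.

Add the values $\Phi^\pi(s)$ as variables. The sphere equations and Bellman equations combine, as a sum of squares, into one equation of degree $O(n)$ in at most $2d$ variables. In these variables $F$ and $g^2$ are polynomials of degree $O(n)$. Eliminating one block of variables shows that
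$$\{(F(x),g(x),\langle u,x\rangle,x_j):x\in\mathcal X\}$$
is simple. Hence so is $\{(v,\ell(v),\xi_j(v))\}$.

Except at finitely many $v$, the map $\xi$ is a $C^1$ curve in $\mathcal X$ with $F(\xi(v))=v$ and $g(\xi(v))=\ell(v)$. At such $v$, Lemma 3.1(d) gives $\ell(v)>0$ and
$$\frac1{\ell(v)}\le\Lambda\sum_j|\xi_j'(v)|.\tag{4}$$
Every fibre of $\xi_j$ has at most $N_1=(2n)^{O(d)}$ components. So for every measurable $Y\subset[-1,1]$, the area formula gives
$$\int_{\xi_j^{-1}(Y)}|\xi_j'(v)|\,dv\le N_1|Y|.\tag{5}$$
In particular, $\int dv/\ell\le2\Lambda dN_1$.

*Step 2: few scales.* The planar set $\{(\xi_j(v),\ell(v))\}$ is simple and has empty interior. So it lies in the zero set of the product of the nonzero polynomials that describe it. Write this product as $\sum_rb_r(y)w^r$. After enlarging $N_1$, its degree is at most $N_1$.

Let $Y_j$ be the set of points of $[-1,1]$ within distance $\varsigma$ of a complex root of some nonzero $b_r$. Then $|Y_j|\le2\varsigma N_1(N_1+1)$. For $y,y'\in[-1,1]\setminus Y_j$, factoring a nonzero $b_r$ gives
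$$|b_r(y)/b_r(y')|\le(1+2/\varsigma)^{N_1}\le(3/\varsigma)^{N_1}.$$

Suppose that $y\in[-1,1]\setminus Y_j$, $w>0$ and $\sum_rb_r(y)w^r=0$. The two largest terms of the sum, with indices $r\ne r'$, differ in absolute value by a factor of at most $N_1$. Fix a reference point $y_0\in[-1,1]\setminus Y_j$. Then $w^{r-r'}$ is within a factor $(3/\varsigma)^{3N_1}$ of $|b_{r'}(y_0)/b_r(y_0)|$.

Thus $w$ lies in one of at most $(N_1+1)^2$ *bands* $[w_0,(3/\varsigma)^{6N_1}w_0]$, with $w_0>0$. These bands do not depend on $y$.

*Step 3: the partition.* Collect the bands for all $j$. Cut $F(\mathcal X)$ at the boundary points of the sets $\{\ell\le w\}$ and $\{\ell\ge w\}$, where $w$ ranges over the endpoints of the bands. This gives $(2n)^{O(d)}$ open intervals and points.

On each piece $J$, either $\ell$ stays in one band or it avoids all bands. In the first case $J$ is flat. In the second case, $\xi_j(v)\in Y_j$ for every $j$ and almost every $v\in J$. Then (4) and (5) give
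$$\int_Jdv/\ell\le2\Lambda dN_1^2(N_1+1)\varsigma.$$
A large enough $N_0=(2n)^{O(d)}$ satisfies all the claims. ∎

## B Proofs for Potential Games in Section 3.2

Fix a power of two $q\ge4$. Let $h$ be sufficiently large in terms of $q$, and let $P\ge2^{10h}$ be an integer.

### B.1 A gear train

Let $f(\alpha)=3\lfloor2\alpha/3\rfloor$ and $I(\alpha)=[f(\alpha),f(\alpha+1)]$. Explicitly,
$$I(3j)=\{6j\},\qquad I(3j+1)=[6j,6j+3],\qquad I(3j+2)=[6j+3,6j+6].\tag{6}$$
A position vector $\theta\in\mathbb Z^h$ is *legal* if $0\le\theta_1\le3$, $\theta_{l+1}\in I(\theta_l)$ for all $l<h$, and $3\mid\theta_h$. A *step* of gear $l$ changes $\theta_l$ by $1$, or by $3$ if $l=h$.

Gear $l$ shows only the residue $a_l=\theta_l\bmod3q$. The permitted residues are $0,1,2,3$ for gear $1$, the multiples of $3$ for gear $h$, and all residues for the other gears.

Two residues $(a,a')$ are *compatible* if they have lifts with $\alpha'\in I(\alpha)$. Then $e(a,a')=\alpha'-2\alpha\in[-2,2]$ does not depend on the lifts. Define
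$$\Psi(\mathbf a)=(2^h-1)a_1+\sum_{l<h}\psi_l(a_l,a_{l+1}),\qquad\psi_l(a,a')=\begin{cases}(2^{h-l}-1)e(a,a')&\text{if compatible,}\\-P&\text{otherwise.}\end{cases}$$
A profile whose adjacent pairs are all compatible has a unique legal lift $\theta$, and then $\Psi=\sum_l\theta_l$. The effect on $\Psi$ of changing one gear depends only on that gear and its neighbors. It is at most $3P$ in absolute value.

**Lemma B.1.** *There are profiles $\mathbf a^0=0,\mathbf a^1,\dots,\mathbf a^L$, with $2^{h-1}\le L\le2^{h+1}$, such that:*

(i) *Move $j$, from $\mathbf a^{j-1}$ to $\mathbf a^j$, advances one gear by one step and raises $\Psi$ by $1$ or $3$. Consecutive moves use different gears.*

(ii) *Every one-gear change of $\mathbf a^j$ other than move $j+1$ lowers $\Psi$ by at least $1$. The loss is at least $P/2$ if $j=0$, or if the change is the one prescribed by move $j+2$.*

(iii) *Gear $1$ takes the values $0,1,2,3$ in order. While it equals $2$, the counter $\theta_h/3$ runs through $2^{h-2},\dots,2^{h-1}$.*

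*Proof.* Consider two legal profiles that differ only at gear $l$. Their lifts agree before $l$, and their $l$-th positions lie in a common interval $[3j,3j+3]$. If $l=h$, they are one step apart.

If $l<h$, both $(l+1)$-th positions lie in $[6j,6j+6]$ and are congruent modulo $3q\ge12$. So these positions are equal, and so are all later ones. By (6), two of $I(3j),\dots,I(3j+3)$ meet only if they are consecutive. Hence every legal one-gear change is a single step. Any illegal one-gear change of a legal profile creates a term $-P$ and loses at least $P/2$.

Say that gear $l$ *has room* if $\theta_l<f(\theta_{l-1}+1)$, or if $\theta_1<3$ in the case $l=1$. Gear $l$ can advance exactly when it has room and gear $l+1$, if present, does not.

If gear $l+1$ has room, then $3\nmid\theta_l$ by (6). Gear $l$ then has room too, since its upper limit is a multiple of $3$. So the gears with room form an initial segment, and exactly one gear can advance until $\theta_l=3\cdot2^{l-1}$ for all $l$. This defines the sequence and gives $L=2^{h+1}-3$.

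A gear cannot move twice in a row, since that would give a legal change by two steps. This proves (i).

A legal backward step loses at least $1$, and there is none at $\mathbf a^0$. At $\mathbf a^j$, the change prescribed by move $j+2$ is a forward step of a gear that cannot advance, so it is illegal. This proves (ii).

When gear $1$ advances, no other gear has room. So $\theta_2=f(\theta_1+1)$ and $\theta_{l+1}=2\theta_l$ for $l\ge2$, which gives (iii). ∎

### B.2 The dynamics follow the train

Put $\bar m=10^4q$ and let $0<\tau\le P^{-5}$. Consider distributions $p_l(t)$ on the permitted residues, updated at the grid times $t=k\tau$ and constant in between. The *rate* of $b$ against $a$ is the increment of $\log(p_l(b)/p_l(a))$ in one update, divided by $\tau$.

**Lemma B.2.** *Suppose that each nonzero permitted residue has initial probability $1/\bar m$. Suppose also that every rate is always within $P^{-2}$ of*
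$$\mathbb E_{a_{-l}\sim p_{-l}}[\Psi(b,a_{-l})-\Psi(a,a_{-l})].$$
*Then there are grid times $1\le t_1<\dots<t_L$ such that:*

(i) $t_{j+1}\ge\sqrt P\,t_j$.

(ii) *At every time before $t_L$, some gear has residues $a,b$ such that $p_l(a)\ge P^{-180}$ and the rate of $b$ against $a$ is at least $1/2$.*

(iii) *If $\mathbf a(t)=\mathbf a^j$, where $j$ is the number of these times that are at most $t$, then $\int_0^\infty\sum_l\big(1-p_l(a_l(t))\big)dt\le P$.*

*Proof.* Put $K=10\log P$. During move $j$, let $z$ be the log-odds of the entering residue against the departing one. Call a residue *idle* if its gear shows it in neither $\mathbf a^{j-1}$ nor $\mathbf a^j$. We measure an idle residue against the residue of its gear in $\mathbf a^{j-1}$.

We prove by induction that, at a time $t_{j-1}$,
$$\text{all idle log-odds are at most }-K,\qquad D_j:=-z\ge1.\tag{7}$$

*Start.* Let $t_0$ be the first grid time at or after $4K/P$. Initially, the nonzero residues of each gear have total odds at most $1/3000$ against $0$.

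As long as each gear has mass at least $0.99$ on $0$, Lemma B.1(ii) bounds every idle rate by $-P/2+0.02\cdot6P+P^{-2}\le-P/4$. Every nonzero residue of gear $2$ is idle. So the rate of $z$ is at most $2+6Pe^{-Pt/4}/3000$, and $z$ rises by at most $0.1$ on $[0,t_0]$. The mass condition therefore persists, and (7) holds at $t_0$ with $j=1$.

Idle rates are also at least $-4P$. So idle probabilities stay above $P^{-180}$ on $[0,t_0]$, which gives (ii) there, with $b=0$.

*Move $j$.* Assume (7), and let $t_j$ be the first later grid time with $z\ge K$. While the idle log-odds are at most $-K$, every rate is within $2P^{-2}$ of its ideal value under the mixture of $\mathbf a^{j-1}$ and $\mathbf a^j$ with odds $e^z$. Lemma B.1 then gives the following.

- The rate of $z$ lies in $[1/2,4]$.
- Every idle residue has rate at most $-1/2$, except the residue $b$ that enters at move $j+1$, if there is one.
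- The rate of $b$ is at most $-P/5$ while $z\le0$, and at most $4$ afterwards.

The period with $z\le0$ lasts at least $D_j/4$. The rest of the move lasts at most $3K$. So the log-odds of $b$ never exceed their starting value, and they change in total by at most
$$-PD_j/20+12K\le-PD_j/40.$$
Hence the bound on idle log-odds persists throughout the move, and (7) holds at $t_j$ with $D_{j+1}\ge PD_j/40$. After $t_L$, the same argument shows that all residues outside $\mathbf a^L$ have rate at most $-1/2$ forever.

*Conclusions.* We have $(D_j+K)/4\le t_j-t_{j-1}\le2D_j+2K+1$. So $1\le t_j\le10KD_j$, and
$$t_{j+1}\ge PD_j/160\ge\sqrt P\,t_j .$$
During a move, the departing residue has probability at least $P^{-11}$. This completes (ii).

For (iii), consider one move. While $z\le0$, the idle odds decay exponentially and $e^z\le1$ grows exponentially, so this period contributes $O(hq)$. The remainder of the move contributes at most $3hK$. The start and the period after $t_L$ contribute $O(hq)$. The total is $O(2^hh(q+K))\le P$. ∎

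### B.3 Two agents carry all the gears

Give two *clock agents* the same action set, made of $h$ groups of $\bar m$ actions. Group $l$ has one action for each nonzero permitted residue of gear $l$. Its other actions are copies of residue $0$. Define a symmetric matrix by
$$B\big((l,a),(l',a')\big)=-\mathbf 1[l=l']+P^{-5}\Psi_{ll'}(a,a').$$
Here $\Psi_{l,l+1}(a,a')=\Psi_{l+1,l}(a',a)=\psi_l(a,a')$ and $\Psi_{11}(a,a')=(2^h-1)(a+a')$. All other blocks are zero.

We allow further agents, with joint action $\mathbf b$. If the clock agents play $o$ and $o'$, the common reward is
$$\tfrac13\big(2+B(o,o')+E(o,o',\mathbf b)\big)\in[0,1].\tag{8}$$
The term $E$ is symmetric in $o,o'$, treats copies alike, and satisfies $|E|\le P^{-8}$.

By symmetry, the two clock agents always have the same policy. Let $w_l$ be its mass on group $l$, and let $p_l$ be the conditional distribution of the residue in that group.

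**Lemma B.3.** *At all times, $|hw_l-1|\le8hP^{-4}$. The distributions $p_l$ satisfy the hypotheses of Lemma B.2 with $\tau=\eta P^{-5}/(3h)$.*

*Proof.* Put $\eta'=\eta/3$. The masses evolve by $w_l\propto w_l\exp(-\eta'w_l+\eta'\vartheta_l)$, where $|\vartheta_l|\le2P^{-4}$.

Let $\Delta=\log(\max_lw_l/\min_lw_l)$. The function $\log w-\eta'w$ is increasing on $(0,1]$, and $\max_lw_l\ge1/h$. So the next value of $\Delta$ is at most
$$\Delta-\eta'(1-e^{-\Delta})/h+4\eta'P^{-4}.$$
This expression is increasing in $\Delta$ and has a fixed point at $1-e^{-\Delta}=4hP^{-4}$. Since $\Delta$ starts at $0$, it never exceeds that point. This gives the first claim.

Within a group, the term $-w_l$ cancels. The rate of $b$ against $a$ is therefore
$$\sum_{l'}hw_{l'}\,\mathbb E_{a'\sim p_{l'}}[\Psi_{ll'}(b,a')-\Psi_{ll'}(a,a')],$$
up to an error $2hP^{-3}$ from $E$. Replacing each $hw_{l'}$ by $1$ gives the expression in Lemma B.2. The total error is at most $50hP^{-3}\le P^{-2}$. ∎

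**Proof of Theorem 3.5.** Take $q=4$, $h=\lfloor m/\bar m\rfloor$, $P=\lfloor\epsilon^{-1/201}\rfloor$ and $E=0$. Since $\epsilon\le2^{-m}$, we have $P\ge2^{10h}$.

By Lemma B.2(ii), at every time before $t_L$ the policy puts mass at least $P^{-180}/(2h)$ on actions that are suboptimal by at least $P^{-5}/(6h)$. So the NE-gap exceeds $P^{-200}\ge\epsilon$. The number of such iterations is
$$t_L/\tau\ge\eta^{-1}P^{(L-1)/2}\ge\eta^{-1}(1/\epsilon)^{2^{c_0m}}.\qquad∎$$

Symmetry serves only to reduce the number of agents to two. If each group is its own agent, Lemma B.2 applies with $\tau=\eta P^{-5}$ to every common reward within $P^{-8}$ of $\frac12+P^{-5}\Psi$. So the lower bound $(1/\epsilon)^{2^{\Omega(h)}}$ also holds on an open set of identical-interest games with $h$ agents and boundedly many actions each.

## C Proofs for Equilibrium Selection in Section 3.3

Fix a language in EXPTIME. It is decided in exponential time by a deterministic machine with a finite state set $\mathcal Q$ and two stacks over the digits $\{1,3\}$. Each stack has an infinite supply of $1$s at the bottom, and the input is coded on the first stack.

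The *symbol* $\sigma=(\mathsf q,d_1,d_2)\in\Sigma=\mathcal Q\times\{1,3\}^2$ lists the state and the two top digits. It determines the next state, and whether each stack is pushed, popped or left alone. Halting states are absorbing. Constants in this appendix may depend on the machine, but not on its input.

Encode a stack with digits $e_1,e_2,\dots$, read from the top, by $x=\sum_re_r4^{-r}$. Then $x\in[\frac13,\frac12]$ if $e_1=1$, and $x\in[\frac56,1]$ if $e_1=3$. One machine step maps the code $x_i$ of stack $i$ to $\mu_i(\sigma)x_i+\nu_i(\sigma)$, where $\mu_i\in\{\frac14,1,4\}$ and $\nu_i$ is rational.

### C.1 A program

The program uses four real *registers* $U,X_1,X_2,Y$ and two *tables* $C_0,C_1$. A table assigns a score to each symbol, up to a common additive constant. Its *leader* is its best symbol, and its *margin* is the lead over the second best.

An *instruction* names a table, the *gate*, and a register $S$, the *source*. Let $\sigma$ be the leader of the gate. The instruction does one of two things, for a fixed rational-valued function $\chi$:

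- it adds $\chi(\sigma)S$ to another register; or
- it adds $\chi(\sigma,\sigma')S$ to the score of each symbol $\sigma'$ in the other table.

If $Y=0$, the three instructions
$$Y\leftarrow Y+\mu R,\qquad R\leftarrow R+(1-1/\mu)Y,\qquad Y\leftarrow Y-R$$
multiply a register $R$ by $\mu=\mu(\sigma)>0$ and restore $Y=0$.

We maintain the following invariant between machine steps. We have $X_i=x_iU$ and $Y=0$. The gate's leader is the current symbol, with margin at least $U/7$. Both tables have oscillation at most $4U$.

One machine step is simulated as follows.

1. Multiply $U$ by $1000$, and multiply each $X_i$ by $1000\mu_i(\sigma)$.
2. Add $\nu_i(\sigma)U$ to each $X_i$.
3. In the other table, add to each symbol $(\mathsf q',d_1',d_2')$ the amount
$$\mathbf 1[\mathsf q'\text{ is the next state}]\,U+\sum_i\mathbf 1[d_i'=3]\,(X_i-\tfrac23U).$$
This takes three instructions, with sources $U,X_1,X_2$.

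The increment in step 3 is largest at the correct new symbol, with margin at least $U/6$, and its oscillation is at most $2U$. The old content of that table has oscillation at most $U/250$, in terms of the new $U$. So the invariant is restored once the tables exchange roles.

A step uses $14$ instructions, which we pad to $16$ with $\chi=0$. The program is thus a loop of $32$ instructions that simulates two steps.

For any $T>0$, we start it from $U=T$, $X_i=x_iT$, $Y=0$ and $C_1=0$. The table $C_0$ gives score $T$ to the initial symbol $\sigma_0$ and score $0$ to the rest. The gate then always has margin at least $T/7$.

### C.2 The game

Take the clock with $q=64$ and $P=2^{10h}$. Choose $h$ large and polynomial in the input length, so that the machine halts within $2^{h-7}$ steps.

Add ten *machine agents*. Each register $R$ consists of two agents $R^+,R^-$ with actions $\{\mathrm{off},\mathrm{on}\}$. Each table is an agent with actions $\{\mathrm{off}\}\cup\Sigma$. The *score* of an action is its log-odds against off. The value of $R$ is the score of $R^+$ minus the score of $R^-$. Write $[A]$ for the indicator that agent $A$ does not play off.

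An instruction has a gate $C$, a source $S$ and a *target agent* $A$. The target is $R^+$ if the instruction writes to $R$, and otherwise it is the other table. Regard $\chi$ as a function $\chi(b_C,b_A)$ of the actions of $C$ and $A$, which vanishes if either plays off. Let $D=1+\max|\chi|$, the maximum being over the whole program.

Define a reward $G_{a_1,a_h}(\mathbf b)$, indexed by the residues of gears $1$ and $h$.

- **Loading**, $a_1\in\{0,1\}$. Using the initial stack codes,
$$G=[U^+]+x_1[X_1^+]+x_2[X_2^+]+\mathbf 1[b_{C_0}=\sigma_0].$$
- **Preparing instruction $j$**, $a_1=2$ and $a_h/3=2j$, where $0\le j<32$:
$$G=[C]-\sum_{A'\ne C}[A'].$$
- **Executing instruction $j$**, $a_1=2$ and $a_h/3=2j+1$:
$$G=[C]+[S^+]+[S^-]-D\!\!\sum_{A'\notin\{C,S^+,S^-\}}\!\![A']+\chi(b_C,b_A)\big([S^+]-[S^-]\big).$$
- **Output**, $a_1=3$: $G=[C_0]$.

In (8), set $E=P^{-9}G_{a_1,a_h}(\mathbf b)$ when one clock agent plays $(1,a_1)$ and the other plays $(h,a_h)$. Set $E=0$ otherwise. Since $G$ is bounded by a constant, Lemma B.3 applies.

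The game has twelve agents, and its reward table has $O(h^2)$ rational entries. It can be written down in polynomial time and does not depend on $\eta$.

### C.3 The game runs the program

Let each iteration advance *machine time* by $\frac23\eta P^{-9}w_1w_h\le1$. In machine time, scores change at the rates given by the expected reward $\mathbb E_{a_1\sim p_1,a_h\sim p_h}G_{a_1,a_h}$. These rates are bounded by a constant, so all scores at time $t$ are $O(t)$.

By Lemma B.3, machine time is within $10\%$ of a fixed multiple of clock time, and this multiple lies in $[P^{-5},1]$. Lemmas B.1 and B.2 now give three facts.

**(F1)** Replacing $(p_1,p_h)$ by the residues in $\mathbf a(t)$ changes the integral of any score's rate, over any period, by $O(P)$.

**(F2)** Loading ends at a machine time $T\ge P^{2^{h-3}-6}$, since it includes at least $2^{h-2}$ moves.

**(F3)** After loading come $2^{h-3}$ pairs of preparing and executing periods, starting with instruction $0$. One more preparing period follows, and then the output period lasts forever. Each finite period $[t',t'']$ among these has $t''\ge\frac12\sqrt P\,t'$.

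**Lemma C.1.** *Suppose that, at the start of a preparing period, the gate has margin at least $T/10$ and $|S|\le T^2$. Then this period and the following executing period carry out the instruction, with additive error $O(P)$ in every register and every table.*

*Proof.* In the preparing period, all scores of the gate rise at rate $1$ and all other scores fall at rate $1$, up to (F1). So registers and tables change by $O(P)$. Let $t'$ be the end of this period. By (F3), the gate's scores are then at least $t'/2$, and all other scores are at most $-t'/2$.

Let the executing period be $[t',t'']$. By the choice of $D$, the target's scores at time $t$ are at most $-t'/2-(t-t')+O(P)$. So the probability that the target does not play off has integral at most $1$ over the period.

The last term of $G$ affects the gate and the source only when the target does not play off. Hence each of their scores satisfies
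$$y(t)=y(t')+(t-t')+O(P).$$
In particular, $S$ and the gate table change by $O(P)$. Throughout the period, the gate plays its leader $\sigma$ except with probability at most $e^{-T/12}$.

Let $p^\pm(t)$ be the probability that $S^\pm$ plays on, and let $y^\pm$ be its score at $t'$. This score is negative and of size $O(t')$. By (F3), the time $t'-y^\pm$ lies inside the period. Since $p^\pm$ is the logistic function of the score, it differs from the indicator of $t>t'-y^\pm$ by $O(P)$ in $L^1$. Therefore
$$\int_{t'}^{t''}(p^+-p^-)\,dt=S+O(P),\qquad\int_{t'}^{t''}|p^+-p^-|\,dt\le|S|+O(P).$$

Agents randomize independently, and $e^{-T/12}|S|\le1$. So the score of each action $a\neq\mathrm{off}$ of the target changes by
$$-D(t''-t')+\chi(\sigma,a)S+O(P).$$
The scores of every remaining agent change by $-D(t''-t')+O(P)$. The common term $-D(t''-t')$ cancels in register values and in differences of table scores. This proves the lemma. ∎

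**Proof of Theorem 3.6.** By (F1), the registers and tables at time $T$ are within $O(P)$ of the starting values in Section C.1.

Once the leader is fixed, each instruction is a linear map of bounded norm. We claim that, for a constant $C_*$, the exact run after $j\le2^{h-3}$ instructions has size at most $C_*^{j+1}T$, and the game is within $C_*^{j+1}P$ of it.

For large $h$, (F2) gives $C_*^{j+1}P\le T/100$ for all these $j$. So if the claim holds at $j$, the gate has the correct leader, its margin is at least $T/10$, and $|S|\le T^2$. Lemma C.1 then gives the claim at $j+1$.

The game therefore simulates $2^{h-7}$ machine steps, which is an even number. At the end, the leader of $C_0$ contains the halting state and has margin at least $T/9$.

The last preparing period and the output period change this table by $O(P)$ in total, by (F1). The probability that $C_0$ plays off tends to $0$. So in the limit, which exists by Corollary 3.4, $C_0$ plays its leader with probability at least $1-|\Sigma|e^{-T/10}\ge0.99$.

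Take $i=C_0$, and let $\mathcal B$ be the set of symbols with an accepting state. Then $\pi_i^\infty(\mathcal B)\ge0.99$ if the machine accepts, and $\pi_i^\infty(\mathcal B)\le0.01$ otherwise. ∎
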